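# An ETH-Tight Exact Algorithm for Minimum-Length Rectangular Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a rectilinear polygon with holes, each of which is a point or a rectilinear polygon. We want to cut the part of $R$ outside the polygonal holes into rectangles, leaving no point hole inside a rectangle, with segments of minimum total length. The problem is $\mathcal{NP}$-hard even when $R$ is a rectangle and all holes are points, a case known as the RGP. We give a deterministic exact algorithm with running time $2^{O(\sqrt n)}L^{O(1)}$, where $n$ is the total number of vertices of the holes and $L$ is the input size. The number of vertices of $R$ affects only the polynomial factor. Under the Exponential Time Hypothesis, we show that time $2^{o(\sqrt n)}L^{O(1)}$ is impossible, even for the RGP, when points may share coordinates. More generally, any $h$ polygonal holes can be left out of the count $n$ at the price of a factor $L^{O(\sqrt h)}$.

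**Keywords:** Rectangular Partition, Exact Algorithms, Planar Separators, Exponential Time Hypothesis.

## 1 Introduction

This paper is about the following problem. An instance consists of a simple rectilinear polygon $R$ and a set $P$ of pairwise disjoint *holes* in its interior. A hole is a point or a simple rectilinear polygon, and all coordinates are integers. A *partition* is a tiling of $R$, minus the interiors of the polygonal holes, by finitely many axis-parallel rectangles, none of which has a point hole in its interior. Its *length* is the length of the union of the rectangle boundaries. We seek a shortest partition. The case in which $R$ is a rectangle and all holes are points is called the RGP.

The problem arises when routing channels are defined in VLSI design [16]. Meneses and de Souza [18] began the study of exact algorithms for the RGP with two Integer Programming models. They closed by pointing to the geometric properties of optimal solutions as the next thing to understand. We find such a property and use it to determine the worst-case cost of exact solution, up to a constant in the exponent and assuming the Exponential Time Hypothesis (ETH).

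Let $L$ be the input size, and count a point hole as one vertex. Our results are these.

* An optimal partition can be computed in time $2^{O(\sqrt n)}L^{O(1)}$, where $n$ is the total number of hole vertices. More generally, if $h$ polygonal holes are set aside and $n$ counts only the vertices of the other holes, the time is $2^{O(\sqrt n)}L^{O(1+\sqrt h)}$ (Theorem 5.2).
* Under the ETH, the RGP cannot be solved in time $2^{o(\sqrt n)}L^{O(1)}$ (Theorem 6.1). The hard instances have points on common horizontal and vertical lines.

To see the difficulty, consider the RGP. An optimal partition can be split recursively along closed curves made of $O(\sqrt n)$ of its own segments. Naming a segment takes $\Theta(\log n)$ bits, so trying all such curves costs $2^{\Theta(\sqrt n\log n)}$. We prove that each segment $s$ can be given a number $c(s)$, with $\sum_s c(s)^2=O(n)$, so that a step from $s$ to a segment $s'$ touching it can be described with $O(c(s)+c(s'))$ bits. A length–area argument then gives splitting curves with descriptions of $O(\sqrt n)$ bits. Segments close to the boundary of $R$, or of a hole set aside, are exempt from this description. Each curve uses only $O(1+\sqrt h)$ of them.

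The text is arranged as follows. Section 2 reviews earlier work. Section 3 sets up the definitions and a normal form for optimal partitions. Section 4 constructs the numbers $c(s)$, and Section 5 gives the algorithm. Section 6 proves the lower bound. Section 7 lists some remaining questions.

## 2 Previous Work: a brief survey

Lingas, Pinter, Rivest and Shamir [16] introduced the problem. They showed that it is polynomial without holes and $\mathcal{NP}$-hard with holes, including point holes. Kim, Lee and Ahn [15] corrected the hole-free algorithm and made it cubic. For the RGP, the best guillotine partition is within a factor $1.75$ of the optimum [11], and Mitchell's $m$-guillotine method [19] gives a polynomial-time approximation scheme.

The exact methods of Meneses and de Souza [18] and of Calheiros, Lucena and de Souza [6] use Integer Programming and come with no subexponential guarantee. We know of no published subexponential algorithm for the $\mathcal{NP}$-hard variants. Table 1 shows what Theorem 5.2 gives for them.

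| Outer boundary | Holes | Running time |
|---|---|---|
| Rectangle or rectilinear polygon | $n$ points | $2^{O(\sqrt n)}L^{O(1)}$, tight under the ETH |
| Rectilinear polygon | Points and polygons, $n$ vertices in all | $2^{O(\sqrt n)}L^{O(1)}$, tight under the ETH |
| Rectilinear polygon | $h$ polygons of any size and $n$ points | $2^{O(\sqrt n)}L^{O(1+\sqrt h)}$ |

Table 1: Consequences of Theorems 5.2 and 6.1.

Guessing a separator of an unknown planar solution is an established route to time $2^{O(\sqrt n\log n)}$ [12]. The same bound was obtained for rectilinear Steiner trees in [9].

The closest earlier work is that of de Berg, Bodlaender, Kisfaludi-Bak and Kolay [3], who removed the logarithm for the Euclidean TSP. We take from them the idea of spending many bits only on rare long edges. Their proof uses the fact that a square is crossed by $O(1)$ tour edges longer than its side. This fails for the RGP. With $k$ equally spaced columns of about $2k$ points in a square, the optimum consists of $k$ full-height segments (see Lemma 6.2). We prove a weaker packing property, and our separators follow the segments of the solution instead of crossing them.

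We also use balanced quadtrees [5], the Lipton–Tarjan decomposition [17], and dynamic programming over a family of polygons, as in [1]. Our splitting theorem combines the shortcut argument of Alon, Seymour and Thomas [2] with a discrete length–area inequality of the kind introduced by Duffin [8]. Planar vertex separators of cost $O(\sqrt{\sum c^2})$ are due to Djidjev [7].

## 3 Definitions and Basic Results

Fix any $h\ge0$ polygonal holes and call them *large*. All other holes are *small*. The vertices of the small holes, including the point holes, are the *sites*. There are $n$ of them. Let $\Omega$ be $R$ minus the interiors of the large holes. Let $W$ be the union of the point holes and the boundaries of the small polygonal holes.

It is convenient to tile the small holes too. From now on, a *partition* is a tiling of $\Omega$ by rectangles whose interiors avoid $W$. The insides and the outside of the small holes are tiled independently, so an optimal partition in this sense contains an optimal solution of the original problem. The total perimeter of the rectangles is twice the length of the partition minus the length of $\partial\Omega$. We may therefore minimize either quantity.

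### 3.1 Rounding to a grid

Consider a finite grid of horizontal and vertical lines such that $\Omega$ is a union of cells and $W$ is a union of grid points and closed grid segments. Choose an abscissa in each column and an ordinate in each row, uniformly and independently. This gives every cell a *sample point*. For a rectangle $F$, let $F^*$ be the union of the cells whose sample points are interior to $F$.

**Lemma 3.1** *Let $\Pi$ be a partition. Almost surely the nonempty sets $F^*$, $F\in\Pi$, form a partition. The expected perimeter of $F^*$ is at most the perimeter of $F$.*

**Proof:** Almost surely no sample point lies on a rectangle boundary, so the sets $F^*$ tile $\Omega$. Each $F^*$ is the product of some consecutive columns and some consecutive rows. The expected total width of these columns is the width of $F$, and likewise for the rows.

Suppose the interior of $F^*$ meets $W$. Then $F^*$ contains the two cells at a grid segment of $W$, or the four cells at a grid point of $W$. The convex hull of their sample points meets $W$ and is interior to $F$, a contradiction. □

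In particular, some optimal partition lies on the grid of lines through the vertices of $R$ and of the holes, as observed in [16]. We use this grid until the end of Section 5.

### 3.2 Bars

**Definition 3.1** *Take the maximal segments in the union of the rectangle boundaries of a partition. Wherever two of them cross at a point interior to both, cut one of them: the horizontal one if the point is interior to a vertical hole edge, and the vertical one otherwise. The resulting closed segments are the* **bars**. *A* **rim bar** *is a bar containing an edge of $\Omega$.*

Bars have the following properties.

* **(B1)** Each side of a rectangle, each edge of $\Omega$ and each hole edge lies in a single bar.
* **(B2)** Two distinct bars share at most one point, and it is not interior to both. Every point lies on at most three bars.
* **(B3)** The relative interior of a bar meets $W$ only in sites and in hole edges contained in that bar. It meets $\partial\Omega$ only if the bar is a rim bar.

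The first two follow from the cutting rule. For (B3), let $z$ be interior to a bar $s$. If $z$ is interior to an edge of a hole or of $\Omega$, then (B1) and (B2) put that edge in $s$. If $z$ is a vertex of $\Omega$, then one of the two edges at $z$ overlaps $s$ and hence lies in $s$.

The next result is the usual sliding argument. Versions for points with distinct coordinates and for hole-free polygons appear in [6] and [15].

**Theorem 3.1** *There is an optimal partition on the grid in which every bar is a rim bar or contains a site.*

**Proof:** Among the optimal partitions on the grid, take one that minimizes the sum of the coordinates of all rectangle corners. Suppose that a bar $s$, say a vertical one, is not a rim bar and contains no site.

By (B3), the relative interior of $s$ avoids $W\cup\partial\Omega$. By (B1), $s$ is then the union of the right sides of some $a$ rectangles, and also the union of the left sides of some $b$ rectangles.

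Move $s$ to the next grid line on the left or on the right. Adjust these $a+b$ rectangles and discard any that collapse. No rectangle gains an interior point of $W$, because such a point would lie in the relative interior of $s$ or on a horizontal hole edge reaching it.

Before any discarding, a displacement $d$ changes the total perimeter by $2(a-b)d$. Optimality forces $a=b$, and it also rules out collapses. Moving left now gives an optimal partition with a smaller coordinate sum, a contradiction. □

Until the end of Section 5, $\Pi$ denotes a fixed partition as in Theorem 3.1.

### 3.3 The contact graph

**Definition 3.2** *The* **contact graph** *$\Gamma$ has a vertex for each bar of $\Pi$ and a* **root** *for each of the $h+1$ components of $\partial\Omega$. Two perpendicular bars are adjacent if they meet. For every edge $e$ of $\Omega$, an edge of $\Gamma$ joins the bar containing $e$ to the root of the component containing $e$. Parallel edges are allowed.*

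To draw $\Gamma$, place each root in the corresponding component of the complement of $\Omega$. Join it by noncrossing spokes to the midpoints of the edges of that component. Trim every bar slightly at both ends. The trimmed bars are disjoint by (B2), and we contract each of them to a point. The spokes and the trimmed-off ends become the edges of $\Gamma$.

On the sphere, this drawing has one quadrilateral face for each rectangle, bounded by the four bars that contain its sides. It also has one triangular face for each vertex of $\Omega$. There are no other faces.

**Definition 3.3** *A vertex of $\Gamma$ is* **near** *if its distance in $\Gamma$ from some root is at most 3. Otherwise it is* **far**.

Rim bars are adjacent to roots. Theorem 3.1 therefore gives one more property.

* **(B4)** Every bar within distance 2 of a far bar contains a site. In particular, there are at most $3n$ far bars.

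## 4 The Geometry of Optimal Partitions: contacts are local

In this Section we show that most contacts between far bars have short descriptions, in a code that depends only on the instance. The first subsection bounds the number of bars that pass through an almost empty square. The second separates the sites with few such squares. The third combines the two.

Distances in the plane are measured in the maximum norm. For a closed square $Q$, we write $\alpha Q$ for the concentric square enlarged by the factor $\alpha$.

### 4.1 A packing property

From each site, shoot an open ray in each of the four axis directions. If the ray has a first point in $W$, record that point. The sites and the recorded points are the *marks*. They form a set $S$ with $|S|\le5n$.

The marks on a far bar cut it into closed pieces, each with a mark at one or both ends. By (B3), a piece either lies in a hole edge or has its relative interior disjoint from $W$. Pieces of the second kind are called *legs*.

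**Lemma 4.1** *If two adjacent far bars meet at $z$, then $z$ is a mark or $z$ lies on a leg of each of them.*

**Proof:** If $z\notin W$, the pieces containing $z$ are legs. If $z$ is a site, it is a mark. Otherwise $z$ is interior to a hole edge. This edge lies in one of the two bars, so $z$ is an end of the other bar $s$. Let $p$ be the site on $s$ closest to $z$. By (B3), the open segment $pz$ avoids $W$. Hence $z$ is a recorded point. □

Call a square $Q$ *quiet* if $3Q$ contains at most one mark. A quiet square may contain any number of vertices of $\Omega$.

**Lemma 4.2** *A quiet square meets $O(1)$ legs.*

**Proof:** Let $Q$ be quiet with side $\delta$, and put $\eta=\delta/100$. At most four legs end at a mark in $3Q$. By symmetry, it is enough to count the other vertical legs that meet $Q$.

Such a leg runs from $Q$ to a mark outside $3Q$. It therefore contains a closed segment $\{x\}\times J$ of length $\delta/3$ such that the box
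$$B=[x-\eta,x+\eta]\times J$$
lies in $3Q$ and contains no mark. Let $s$ be the bar of this leg. We consider the rectangles of $\Pi$ with a side that overlaps $\{x\}\times J$ in positive length, and call one *thin* if its width is at most $\eta$.

*Every thin rectangle reaches an end of $J$.* Let $F$ be thin, and let $s'$ be the bar containing its other vertical side. By (B4), $s'$ contains a site. This site is outside $B$, so $s'$ extends beyond an end of $J$, say the upper end. Suppose the top side of $F$ is lower than that end. Its two endpoints are then interior to $s$ and to $s'$. By (B2), this side is a whole bar. It is adjacent to $s$ and lies in $B$, so it contains no site, contrary to (B4).

It follows that there are at most two thin rectangles on each side of $s$.

*Thin rectangles on opposite sides overlap little.* Let $F$ and $F'$ be thin and lie on opposite sides of $s$. Let $I$ be the set of heights in $J$ covered by both. Cut $F$ and $F'$ horizontally at the two ends of $I$, and erase the part of $s$ between the cuts. The result is a partition, since the relative interior of a leg avoids $W$. We added length at most $4\eta$ and erased length $|I|$. Optimality gives $|I|\le4\eta$.

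Thus both neighbours of $s$ are thin only on a set of heights of measure at most $16\eta<\delta/6$. On a set of heights in $J$ of measure at least $\delta/6$, the leg bounds a rectangle wider than $\eta$.

At almost every height, at most 202 vertical sides of rectangles wider than $\eta$ lie in the horizontal range of $Q$. Indeed, their left sides are more than $\eta$ apart, and so are their right sides. Integrating over the heights of $3Q$ shows that the number of legs being counted is at most $202\cdot3\delta/(\delta/6)$. □

### 4.2 Separating the marks by quiet squares

We use the following theorem of Lipton and Tarjan [17]. Given a planar graph with $\nu$ vertices and an integer $1\le t\le\nu$, one can find in polynomial time $O(\nu/\sqrt t)$ vertices whose removal leaves components with at most $t$ vertices each.

**Lemma 4.3** *For each integer $t\ge1$, one can compute in polynomial time a family $\mathcal Q_t$ of $O(n/\sqrt t)$ quiet squares and a division of $S$ into classes of at most $t$ marks, such that every path in $R$ between marks of different classes meets a square of $\mathcal Q_t$. For $t\ge|S|$, the family is empty and all marks are in one class.*

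**Proof:** We may assume $|S|>t$. Start with a square containing $R$, and recursively cut into quarters every square that is not quiet. Call the final squares *tiles*. Marks have integer coordinates, so there are $O(L)$ levels, each with $O(n)$ squares.

Let $Q$ be a tile of side $\delta$. Its parent was not quiet, so $7Q$ contains at least two marks. A tile touching $Q$ has side at least $\delta/2$, since otherwise the threefold enlargement of its parent would lie in $3Q$. Call two tiles adjacent if they share a boundary segment. The resulting graph is planar and connected, and its degrees are at most 8.

Call $Q$ *busy* if $20Q$ contains two marks at distance at least $\delta/4$, and *idle* otherwise. A tile containing a mark is busy, because there is another mark in $7Q\setminus3Q$.

*There are $O(n)$ busy tiles.* Order the marks $p_1,p_2,\dots$ so that each is as far as possible from the set of its predecessors. Let $r_i$ be this distance, with $r_1=\infty$. The sequence $r_i$ is nonincreasing, and every mark is within $\delta/16$ of some $p_i$ with $r_i>\delta/16$.

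Apply this to the two marks that make $Q$ busy. We obtain two distinct marks, and the later one, $p_j$, satisfies $p_j\in21Q$ and $\delta/16<r_j\le21\delta$. Charge $Q$ to $p_j$. Each mark is charged by tiles of $O(1)$ sizes, and by $O(1)$ tiles of each size.

*A connected component of idle tiles has $O(1)$ busy neighbours.* For an idle tile $Q$, let $A(Q)=S\cap20Q$. This set meets $7Q$ and has diameter less than $\delta/4$, so it lies in $8Q$. If $Q'$ is an adjacent idle tile, then $8Q'\subseteq20Q$. Hence $A(Q')\subseteq A(Q)$, and equality holds by symmetry. All tiles of a component thus have the same set $A$.

Let $Q'$ be a busy tile of side $\delta'$ adjacent to a tile $Q$ of this component. If both marks that make $Q'$ busy are in $A$, then $\delta'/4\le\operatorname{diam}A<\delta'/2$. Otherwise the distance from $A$ to $S\setminus A$ is $O(\delta')$, and it is at least $6\delta\ge3\delta'$. So $\delta'$ is within a constant factor of one of two numbers determined by $A$. Moreover, $Q'$ is within $O(\delta')$ of any fixed mark of $A$. This leaves $O(1)$ choices for $Q'$.

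Now contract each idle component to a vertex. We obtain a planar graph with $O(n)$ vertices, to which we apply the Lipton–Tarjan theorem. Let $\mathcal Q_t$ consist of the removed busy tiles and the busy neighbours of the removed idle components. Then $|\mathcal Q_t|=O(n/\sqrt t)$.

After deleting $\mathcal Q_t$ from the tile graph, each component has at most $t$ busy tiles, and hence at most $t$ marks. Put each mark lying in a square of $\mathcal Q_t$ in a class by itself, and group the other marks by component. A path that avoids the closed squares of $\mathcal Q_t$ stays within the tiles of one component. □

### 4.3 The cost of a far bar

For an integer $j\ge1$, call two marks *$j$-linked* if one of the following holds:

* they are in the same class of Lemma 4.3 for $t=2^j$;
* they lie on a common horizontal or vertical line, with fewer than $2^j$ marks between them.

Let $\rho(p,q)$ be the least $j\ge1$ such that $p$ and $q$ are joined by a chain of at most three $j$-links. The function $\rho$ is computable from the instance in polynomial time. A mark is $j$-linked to at most $5\cdot2^j$ marks, so
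$$|\{q:\rho(p,q)=j\}|\le(5\cdot2^j)^3\le2^{10j}.\tag{1}$$

On each far bar $s$, choose any mark $a(s)$ and call it the *anchor* of $s$.

**Theorem 4.1** *There is an absolute constant $C\ge1$ for which the far bars can be given positive integer costs $c(s)$ such that $\sum_s c(s)^2\le Cn$ and*
$$\rho(a(s),a(s'))\le\max\{c(s),c(s')\}$$
*for all adjacent far bars $s$ and $s'$.*

**Proof:** Call a far bar *$j$-heavy* if it contains more than $2^j$ marks, or if one of its legs meets a square of $\mathcal Q_{2^j}$. By (B2) and Lemmas 4.2 and 4.3, there are $O(n2^{-j/2})$ such bars. There are none once $2^j\ge|S|$.

Let $c(s)$ be the least positive integer such that $s$ is not $j$-heavy for any $j\ge c(s)$. If $c(s)=j+1\ge2$, then $s$ is $j$-heavy. Therefore
$$\sum_s c(s)^2\le3n+\sum_{j\ge1}(j+1)^2\,O(n2^{-j/2})=O(n).$$

Let $s$ and $s'$ be adjacent far bars, and put $j=\max\{c(s),c(s')\}$. Neither bar is $j$-heavy. By Lemma 4.1, there are marks $p\in s$ and $p'\in s'$ that either coincide or are joined by a path along a leg of $s$ and a leg of $s'$. These legs avoid $\mathcal Q_{2^j}$, so $p$ and $p'$ are in the same class. Each bar contains at most $2^j$ marks. Hence $a(s),p,p',a(s')$ is a chain of $j$-links. □

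## 5 An Exact Algorithm: dynamic programming over cheap disks

Put
$$w=\sqrt{C(n+1)},\qquad \lambda=w/\sqrt{h+1},\qquad \kappa=10^4.$$
Extend $c$ to all of $\Gamma$ by giving every near vertex the cost $\lambda$. No vertex costs more than $w$. The cost of a walk or cycle is the sum of the costs of its vertices.

**Definition 5.1** *A* **disk** *is one of the two closed regions into which a cycle of $\Gamma$ divides the sphere. It is* **cheap** *if that cycle costs at most $\kappa w$. A* **chord** *of a disk is a path of $\Gamma$ that joins two distinct boundary vertices and otherwise runs in the interior of the disk.*

We first show that cheap disks can always be split. We then enumerate them without knowing $\Pi$.

### 5.1 Splitting a cheap disk

We use the standard Hex lemma. Suppose the boundary of a triangulated disk is cut at four vertices into consecutive closed arcs $\gamma_1,\dots,\gamma_4$. Then any vertex set that meets every path from $\gamma_1$ to $\gamma_3$ contains a path from $\gamma_2$ to $\gamma_4$.

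**Lemma 5.1** *Let $\Delta$ be a cheap disk whose boundary $\gamma$ is cut at four vertices into arcs $\gamma_1,\dots,\gamma_4$. Then some two opposite arcs are joined by a path of $\Gamma$ in $\Delta$ of cost at most $2103w$.*

**Proof:** In each quadrilateral face of $\Delta$, draw the diagonal incident to a most expensive vertex of that face. This triangulates $\Delta$.

We divide the vertices of $\Delta$ into connected *blocks* and give each block $X$ a weight $\omega(X)$. Each far vertex $s$ forms a block of weight $c(s)$.

Give each near vertex other than a root a parent, namely a neighbour one step closer to the set of roots. From a near vertex of $\Delta$, follow parents until a root or a vertex of $\gamma$ is first reached. This takes between zero and three steps and stays in $\Delta$. Near vertices that stop at the same place form a block, of weight $7\lambda$.

Any two vertices of a block $X$ are joined inside $X$ by a path of cost at most $\omega(X)$. Since $\gamma$ has at most $\kappa w/\lambda$ near vertices,
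$$\sum_X\omega(X)^2\le w^2+49\lambda^2\left(h+1+\frac{\kappa w}{\lambda}\right)\le(50+49\kappa)w^2<(701w)^2.\tag{2}$$

Call two blocks adjacent if an edge of the triangulation joins them. Let $d(X)$ be the least total weight of a path of blocks that starts with a block meeting $\gamma_1$ and ends with $X$. Let $D$ be the least weight of a path of blocks from $\gamma_1$ to $\gamma_3$, and let $D'$ be the least weight of one from $\gamma_2$ to $\gamma_4$.

For $0<\theta\le D$, consider the blocks satisfying
$$d(X)-\omega(X)<\theta\le d(X).$$
Every path from $\gamma_1$ to $\gamma_3$ meets one of them, namely its first block with $d(X)\ge\theta$. By the Hex lemma, their union contains a path from $\gamma_2$ to $\gamma_4$. Their total weight is therefore at least $D'$.

Integrating over $\theta$ gives $DD'\le\sum_X\omega(X)^2$. By (2), two opposite arcs are joined by a simple path of cost at most $701w$ in the triangulation.

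Replace each diagonal $uv$ on this path by two sides of its quadrilateral. The added vertex costs at most $c(u)+c(v)$, so the total cost is at most tripled. The resulting walk contains the required path. □

**Theorem 5.1** *A cheap disk with at least two faces has a chord that divides it into two cheap disks.*

**Proof:** Let $\gamma$ be the boundary of the disk. By the *inner cost* of a path we mean its cost without its two ends.

**Case 1:** $\gamma$ costs at most $(\kappa-2)w$. Take a face of the disk incident to an edge of $\gamma$. Its boundary differs from $\gamma$ and has at most four vertices, at least two of which are on $\gamma$. So it contains a chord with at most two inner vertices. Both resulting disks are cheap.

**Case 2:** $\gamma$ costs more than $(\kappa-2)w$. Going around $\gamma$ greedily, cut it into four arcs, each of inner cost more than $2103w$. This is possible because the four cutting vertices and the interiors of the first three arcs need cost at most $(4+3\cdot2104)w$.

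Take the path given by Lemma 5.1. It is a concatenation of chords and edges of $\gamma$. Suppose each of these chords has inner cost at least that of one of the two arcs of $\gamma$ between its ends. Replacing the chords by those arcs gives a walk along $\gamma$, of cost at most $2103w$, between two opposite arcs. Such a walk must traverse one of the other two arcs entirely, a contradiction.

So some chord has smaller inner cost than both arcs between its ends. The two cycles it forms cost less than $\gamma$. □

### 5.2 The algorithm

The *region* of a disk is the union of the rectangles of $\Pi$ whose faces lie in the disk. We regard it as a set of grid cells.

**Lemma 5.2** *Given only the instance and the choice of large holes, one can compute in time $2^{O(\sqrt n)}L^{O(1+\sqrt h)}$ a family $\mathcal F$ of sets of grid cells that contains the region of every cheap disk.*

**Proof:** Describe a cycle $\gamma$ by listing an entry for each of its vertices, in order:

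* for a far bar, its anchor and its direction;
* for a near bar, its grid line;
* for a root, the two edges of $\Omega$ through which $\gamma$ enters and leaves it.

*The list determines the region up to complement.* Associate a point with each edge of $\gamma$. For two bars, take the intersection of their lines. For a root and a bar, take the midpoint of the corresponding edge of $\Omega$. Join consecutive points straight along their common bar or, at a root, clockwise along its component of $\partial\Omega$. This closed curve is computable from the list.

If we used the two spokes at each root instead, the contraction of Section 3.3 would carry the curve to $\gamma$. That contraction is a homotopy within a thin neighbourhood of the bars, so it preserves winding numbers about cell centres. Replacing two spokes by a boundary arc adds a closed curve disjoint from the connected interior of $\Omega$. This changes the winding numbers about all cells of $\Omega$ by the same amount.

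Consequently, the regions of the two disks bounded by $\gamma$ are the cells of $\Omega$ with odd winding number and the cells with even winding number.

*Few lists need to be tried.* The boundary of a cheap disk has at most $k=\kappa\sqrt{h+1}$ near entries and at most $\kappa w$ far entries. By Theorem 4.1, the values of $\rho$ on anchors of consecutive far entries sum to at most $2\kappa w$. All lists with these properties can be generated by making the following choices.

1. The length of the list, and the kinds and directions of its entries: $2^{O(w+k)}$ choices.
2. The near entries, and the first anchor of each of the at most $k+1$ runs of far entries: $L^{O(k)}$ choices.
3. The successive values of $\rho$, which are positive integers with sum at most $2\kappa w$: at most $2^{2\kappa w}$ choices.
4. The remaining anchors, one after another: at most $2^{20\kappa w}$ choices, by (1).

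For each list that defines a closed curve along the grid, put both parity classes of cells in $\mathcal F$. □

**Theorem 5.2** *Consider an instance of size $L$ and any $h\ge0$ of its polygonal holes. Let $n$ be the total number of vertices of the other holes. A minimum-length partition can be computed deterministically in time*
$$2^{O(\sqrt n)}\,L^{O(1+\sqrt h)}.$$

**Proof:** Compute $\mathcal F$ and process its nonempty members in order of size. For such a member $A$, let $f(A)$ be the minimum of the following values, or $\infty$ if there are none:

* the perimeter of $A$, if $A$ is a rectangle whose interior avoids $W$;
* $f(A_1)+f(A_2)$, for each division of the cells of $A$ into two nonempty members $A_1,A_2$ of $\mathcal F$.

This takes time $|\mathcal F|^2L^{O(1)}$. Every finite value $f(A)$ is the total perimeter of a tiling of $A$ by rectangles whose interiors avoid $W$. The tiling can be recovered from the minimizing choices.

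We claim that if $A$ is the nonempty region of a cheap disk, then $f(A)$ is at most the total perimeter of the rectangles of $\Pi$ in $A$. We use induction on the number of faces of the disk. If there is one face, then $A$ is a rectangle of $\Pi$. Otherwise Theorem 5.1 gives two cheap disks with fewer faces, whose regions divide $A$. If one region is empty, the other equals $A$ and induction applies. If neither is empty, the recurrence applies.

Finally, the sphere minus the interior of one triangular face is a cheap disk, and its region is $\Omega$. So $f(\Omega)$ is at most the total perimeter of $\Pi$, and is therefore optimal. □

## 6 A Matching Lower Bound for the RGP

The ETH states that there is an $\varepsilon>0$ such that 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. We write $\alpha(G)$ for the independence number of a graph $G$. In a *grid drawing*, vertices are lattice points and edges are lattice paths that meet only at common ends. Our starting point is a standard fact; grid-embedded problems are used in the same way in [4].

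**Lemma 6.1** *Under the ETH, $\alpha(G)$ cannot be computed in time $2^{o(k)}$ from a grid drawing of $G$ in a $k\times k$ grid.*

**Proof:** Under the ETH, Independent Set has no $2^{o(\nu)}$ algorithm on graphs with $\nu$ vertices and maximum degree 3 [13, 14]. Draw such a graph with crossings in an $O(\nu)\times O(\nu)$ grid, giving each edge its own tracks.

Replace each crossing by the constant-size planar crossover of Garey, Johnson and Stockmeyer [10], which raises the vertex cover number by exactly 13. Within each crossover, reduce all degrees to at most 3. To do so, repeatedly replace a vertex by a path on three vertices whose two ends share its neighbours in their cyclic order. Each such replacement preserves planarity and raises $\alpha$ by 1.

Each resulting gadget has constant size. Refining the grid by a constant factor makes room for all of them. □

Next we show that points at spacing $1/2$ act exactly like forced segments.

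**Lemma 6.2** *Let $R$ be a square with integer corners, and let $W$ be a union of closed unit edges of the integer grid in $R$. Let $P$ consist of the points of $W$ that are interior to $R$ and have both coordinates in $\frac12\mathbb Z$. Then the optimum of the RGP instance $(R,P)$ equals the minimum length of a tiling of $R$ by rectangles with integer corners whose interiors avoid $W$.*

**Proof:** Every such tiling is feasible for $(R,P)$. For the converse, take an optimal partition for $(R,P)$. By Lemma 3.1, we may assume that its corners have coordinates in $\frac12\mathbb Z$.

Suppose the interior of a rectangle $F$ meets a horizontal edge $[i,i+1]\times\{j\}$ of $W$. The open horizontal range of $F$ contains none of $i$, $i+\frac12$ and $i+1$. So $F$ has width $1/2$. Cut $F$ at all integer heights, into pieces that each lie in one unit cell. Treat the rectangles whose interiors meet vertical edges of $W$ symmetrically. Now all interiors avoid $W$.

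Apply Lemma 3.1 with the integer grid. A piece of size $\frac12\times t$ survives with probability $t/2$, and then becomes a unit cell of perimeter 4. The pieces of $F$ thus contribute, in expectation, twice the height of $F$. This is less than the perimeter of $F$. An uncut rectangle contributes at most its perimeter. Some outcome is therefore a tiling of the required kind that is no longer than the optimum. □

**Theorem 6.1** *Under the ETH, the RGP with $n$ points cannot be solved in time $2^{o(\sqrt n)}L^{O(1)}$.*

**Proof:** Let $G$ be given by a grid drawing in a $k\times k$ grid.

*Unit edges as a lattice.* Identify $(u,v)\in\mathbb Z^2$ with the unit edge of the integer grid whose midpoint is
$$\left(\frac{u-v}{2},\ \frac{u+v+1}{2}\right).$$
This is a bijection. Two lattice points are neighbours exactly when their edges are perpendicular sides of a common unit cell. If $u+v$ is even, the set $\{u,u+1\}\times\{v,v+1\}$ corresponds to the four edges at a grid point, and every grid point arises in this way. We call such a set a *cross*.

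*The construction.* Enlarge the drawing of $G$ by a factor of 10 and take all lattice points $(u,v)$ on it. On every edge of $G$, select one enlarged unit step. Translations by multiples of 10 and the exchange of $u$ and $v$ preserve crosses, so we may describe this step as running from $(0,0)$ to $(10,0)$. Delete $(6,0)$ and add $(2,1),\dots,(7,1)$, as in Figure 1.

```
v=1         T - T - T - T - b - o
            |   |   |   |       |
v=0 o - a - T - T - T - T       o - o - o - o
u=  0   1   2   3   4   5   6   7   8   9   10
```

Figure 1: A room $T$ and its ports $a$ and $b$.

We call $T=\{2,3,4,5\}\times\{0,1\}$ a *room*, and $a=(1,0)$ and $b=(6,1)$ its *ports*. Let $\mathcal D$ be the resulting set of lattice points. The only crosses in $\mathcal D$ are the left and right halves of the rooms.

Consider the graph induced by $\mathcal D$, and replace each room by an edge between its ports. The result $G'$ is a subdivision of $G$ in which a drawn edge of length $\ell$ has become a path of odd length $10\ell-3$. Subdividing an edge twice raises $\alpha$ by 1, so $\alpha(G')-\alpha(G)$ is known.

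Let $R$ be a square of side $\Theta(k)$, with integer corners, whose interior contains all the unit edges corresponding to $\mathcal D$. Let $W$ be the union of all other unit edges in $R$. Define $P$ as in Lemma 6.2. Then $|P|=O(k^2)$.

*Tilings as subsets of $\mathcal D$.* A tiling as in Lemma 6.2 is determined by the set $O\subseteq\mathcal D$ of unit edges it omits. Its length is a known constant minus $|O|$. We claim that $O$ arises from a tiling if and only if each component of the graph induced by $O$ is a single point or a cross.

The crosses in $\mathcal D$ are disjoint, so no rectangle of a tiling has two neighbouring grid points in its interior. Every rectangle is thus a strip of width one or a $2\times2$ square. Neighbouring members of $O$ lie in the same rectangle. The omitted edges of a strip are parallel, and those of a square form a cross. This proves necessity.

Conversely, let $O$ have the stated form. No other omitted edge borders a cell of a cross, so each cross yields a $2\times2$ square. Every other cell loses only parallel sides, so these cells join into strips.

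*The optimum.* A room cannot contain both of its crosses in $O$, because they are adjacent. If it contains one, it has at most five points in $O$, and the port next to that cross is not in $O$. If it contains neither, its points in $O$ are independent, so there are at most four.

When $a\notin O$, five points are attained by the left cross and $(5,0)$. When $b\notin O$, they are attained by the right cross and $(2,1)$. When both ports are in $O$, we can drop one of them and gain at least one point in the room. Therefore
$$\max|O|=\alpha(G')+5|E(G)|.$$

By Lemma 6.2, the optimum of $(R,P)$ determines $\alpha(G)$. Doubling all coordinates makes them integers. An algorithm with running time $2^{o(\sqrt n)}L^{O(1)}$ would then compute $\alpha(G)$ in time $2^{o(k)}$, contradicting Lemma 6.1. □

## 7 Conclusions and Open Questions

Minimum-length rectangular partitions can be found in time $2^{O(\sqrt n)}L^{O(1)}$, where $n$ counts only the vertices of the holes. Under the ETH, this dependence on $n$ is optimal already for points in a rectangle. The same algorithm handles $h$ further holes of arbitrary size with an extra factor $L^{O(\sqrt h)}$.

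Our constants are very large, and the algorithm may use as much space as time. It is not a practical substitute for the Integer Programming methods of [6, 18]. It would be useful to know whether the exchange argument of Lemma 4.2 yields effective optimality constraints for those models.

The lower bound has two limits. It uses many points on common lines, so it says nothing about the noncorectilinear instances singled out in [18], although our upper bound covers them. It also does not show that the factor $L^{O(\sqrt h)}$ is necessary. We leave open whether a polygon with $h$ polygonal holes can be partitioned optimally in time $g(h)L^{O(1)}$ for some function $g$.
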